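# Quantile-Based Scatter Matrices beyond Elliptical Symmetry: Examples and a Sharp Dimension-Free Rigidity Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu, Han and Liu estimate a scatter matrix by polarizing the squared $r$-th quantile of absolute deviations (gMAD). We ask how far this method reaches when it must work in every coordinate system. For a symmetric law with no mass on hyperplanes through its center, the population gMAD matrices are positive semidefinite after every linear map exactly when every squared projection quantile is a quadratic form $u^TA_ru$. We call such laws quantile-elliptical.

First, we characterize these laws and show that they need not be elliptical. In every dimension $d\ge2$, the shapes of $A_r$ at finitely many levels can be prescribed arbitrarily. In particular, ellipsoidal Tukey depth regions do not imply elliptical symmetry.

Secondly, for $d\ge3$ and without moment or smoothness assumptions, we prove that the effective rank of the logarithmic derivative of $A_r$, averaged over $r$, is at least $d-1$. This bound is attained. Under a fourth moment bound on projections, $A_r$ is then proportional to the covariance matrix up to a relative error whose nuclear norm does not grow with $d$. Subgaussian examples show that this error can still make entrywise estimation and principal component analysis inconsistent.

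**Keywords:** Quantile-based statistics; Scatter matrix; Elliptical distribution; Halfspace depth; Bernstein function.

## 1 Introduction

A standard way to estimate a large scatter matrix robustly is to replace the variances in the polarization identity by squared robust scales (Gnanadesikan and Kettenring, 1972). Lu et al. (2016) use the $r$-th quantile of absolute deviations (gMAD) or of pairwise differences (gQNE). They project the result onto the positive semidefinite (PSD) cone and choose $r$ from the data. Under their pair-elliptical model all levels $r$ target the same matrix up to scale, and their Remark 5.4 suggests that the method may apply far beyond that model.

The projection step needs a PSD target, and the choice of $r$ needs a target whose shape does not depend on $r$. We study the symmetric laws for which the first requirement holds at every level and after every linear map. For these *quantile-elliptical* laws, the gMAD matrices $A_r$ are also affine equivariant. One might expect only elliptical laws to have these properties. Our results go in two directions.

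First, this expectation is false. We give a necessary and sufficient condition for a path $r\mapsto A_r$ to come from a distribution (Theorem 3.3). Finitely many of the matrices $A_r$ can have arbitrary shapes (Theorem 4.3). There are also non-elliptical examples for gQNE (Theorem 4.4).

Secondly, for $d\ge3$ the change of shape obeys a sharp universal bound. With $H_r=\frac12A_r^{-1/2}A_r'A_r^{-1/2}$, Theorem 5.1 gives
$$\int_0^1\frac{\operatorname{Tr}H_r}{\|H_r\|_2}\,dr\ \ge\ d-1. \tag{1.1}$$
The integrand equals $d$ for an elliptical law. So, on average over the levels, at most one dimension's worth of directions can grow more slowly than the fastest one.

These results show which guarantees of Lu et al. (2016) extend to the new family. Under fourth moment, density and eigenvalue bounds, their Frobenius rate for sparse covariance estimation persists, up to scale, when $n=O(d\log d)$. Their entrywise and principal component guarantees for the covariance matrix fail, even for subgaussian laws.

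### 1.1 Other Related Works

Virta (2018, Corollary 4) shows that, under a continuity condition, the standard deviation is the only scale functional whose square is a quadratic form in the direction for all laws with finite variance. We ask the complementary question: we fix the quantile scales and determine the laws.

Smooth halfspace depth contours determine a distribution (Kong and Zuo, 2010; Nagy et al., 2019). Hence a law whose depth regions are concentric *homothetic* ellipsoids is elliptical (see Nagy and Dvořák, 2019, Section 4). We show that homothety cannot be dropped, and we bound its failure. To our knowledge, both the examples and the bounds are new.

Two ingredients have close precedents. Boman (2021) studies Schwartz distributions whose Radon transform is supported on the tangent hyperplanes of an ellipsoid. Our laws are superpositions of such objects, and the issue here is when a superposition is nonnegative. Also, the elliptical case of our Lemma A.2 is the classical unimodality of projections of spherical laws in dimension at least three (Eaton, 1981; Fang et al., 1990).

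### 1.2 Notation System

Let $Q(Z;r)=\inf\{z:\mathbb P(Z\le z)\ge r\}$. The spectral, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$. We write $|u|$ for Euclidean length, $e_j$ for the coordinate vectors, and $\preceq$ for the PSD order. The *shape* of a positive definite matrix is its class up to positive multiples.

A random vector $Y$ is symmetric if $Y\overset D=-Y$. For such $Y$, put
$$N_r(u)=Q(|u^TY|;r)^2,\qquad K_r(u,v)=\tfrac14\{N_r(u+v)-N_r(u-v)\},\qquad R^r(Y)=[K_r(e_j,e_k)].$$
If $X$ is symmetric about $\mu$ and the relevant medians are unique, its population gMAD matrix is $R^r(X-\mu)$. For any $X$, the population gQNE matrix is $R^r(X-\widetilde X)$, where $\widetilde X$ is an independent copy.

A function $g$ on $(0,\infty)$ is completely monotone (CM) if $(-1)^kg^{(k)}\ge0$ for all $k\ge0$. A Bernstein function is a nonnegative function with a CM derivative. We use three standard facts (Schilling et al., 2012, Chapters 1 and 3):

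- The CM functions are exactly the finite Laplace transforms of positive measures on $[0,\infty)$.
- Products and convergent positive mixtures of CM functions are CM.
- If $\varphi$ is a Bernstein function, then $e^{-\varphi}$ is CM.

### 1.3 Paper Organization

Section 2 gives a first example. Section 3 defines and characterizes the family, and Section 4 constructs members of it. Section 5 states the rigidity bounds, and Section 6 applies them to estimation. Section 7 lists open questions. All proofs are in the appendix.

## 2 A Motivating Example

**Theorem 2.1.** Let $d\ge3$ and $Y=(\cos\Theta,\sin\Theta,W^T)^T$, where $\Theta$ is uniform on $[0,2\pi]$ and $W\in\mathbb R^{d-2}$ is an independent Cauchy vector with characteristic function $e^{-|u|}$. For all $r\in(0,1)$ and $u\in\mathbb R^d$,
$$Q(|u^TY|;r)^2=(u_1^2+u_2^2)\sin^2\frac{\pi r}2+(u_3^2+\dots+u_d^2)\tan^2\frac{\pi r}2 .$$

Two coordinates of $Y$ are bounded and the others have no mean, so $Y$ is not elliptical. Yet every gMAD matrix of $Y$ transforms under linear maps exactly as a covariance matrix does. This law will turn out to be extremal for (1.1).

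## 3 Quantile-Elliptical Distribution

### 3.1 Definition and Relation to Other Families

A *path* is a left-continuous map $r\mapsto A_r$ from $(0,1)$ to the positive definite $d\times d$ matrices that is nondecreasing in the PSD order.

**Definition 3.1.** A symmetric $Y\in\mathbb R^d$ is quantile-elliptical with path $A$, written $Y\sim QE_d(A)$, if $N_r(u)=u^TA_ru$ for all $u\in\mathbb R^d$ and $r\in(0,1)$.

If $Y$ gives no mass to hyperplanes through the origin and every $N_r$ is a quadratic form, then the matrices of these forms automatically make up a path. The next proposition explains why this is the relevant condition.

**Proposition 3.2.** For symmetric $Y\in\mathbb R^d$ and $r\in(0,1)$, the following are equivalent:

(i) $N_r$ is a quadratic form;

(ii) $R^r(TY)=TR^r(Y)T^T$ for every matrix $T$ with $d$ columns;

(iii) $R^r(TY)\succeq0$ for every $T\in\mathbb R^{3\times d}$.

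A quantile-elliptical law is elliptical exactly when all the $A_r$ are proportional. If it is pair-elliptical, then each $2\times2$ principal block of $A_r$ has constant shape, and hence so does $A_r$. The non-elliptical examples below are therefore not pair-elliptical either.

When $A$ is continuous, $\mathbb P(u^TY\ge u^Tx)\ge(1-r)/2$ holds exactly when $u^Tx\le(u^TA_ru)^{1/2}$. The Tukey depth region of level $(1-r)/2$ is then the ellipsoid $\{x:x^TA_r^{-1}x\le1\}$. All our examples have continuous paths.

### 3.2 Characterization

**Theorem 3.3.** Let $d\ge2$. A path $A$ belongs to a quantile-elliptical law if and only if, for almost every unit vector $v$,
$$F_v(z)=z^{(d-1)/2}\int_0^1(\det A_r)^{-1/2}\exp(-z\,v^TA_r^{-1}v)\,dr$$
is finite and completely monotone on $(0,\infty)$.

## 4 Construction of Non-Elliptical Examples

Throughout this section $d\ge2$. Matrix-valued Bernstein functions give a large supply of examples.

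**Theorem 4.1.** Let $\Phi$ be a continuous map from $[0,\infty)$ to the positive definite matrices such that $v^T\Phi(\cdot)v$ is a Bernstein function for every $v$. Let $g$ be bounded and CM, and suppose that
$$p(t)=g(t^2)\det\Phi(t^2)^{-1/2}$$
is a probability density on $(0,\infty)$, with $r$-th quantile $t_r$. Then $A_r=t_r^2\,\Phi(t_r^2)^{-1}$ is the path of a quantile-elliptical law.

For linear $\Phi$ there is a direct construction.

**Proposition 4.2.** Let $W$ be spherical, let $|W_1|$ have a positive density $p_0$ on $(0,\infty)$, and let $B\succeq0$. Obtain $W^\circ$ by reweighting the law of $W$ proportionally to $(1+w^TBw)^{-1/2}$. Then
$$Y=\frac{W^\circ}{\sqrt{1+W^{\circ T}BW^\circ}}\sim QE_d(A),\qquad A_r=t_r^2(I+t_r^2B)^{-1},$$
where $t_r$ is the $r$-th quantile of the density proportional to $p_0(t)\det(I+t^2B)^{-1/2}$.

Without a bound on the scales, the shapes at different levels are unrelated.

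**Theorem 4.3.** For any $0<r_1<\dots<r_m<1$ and any positive definite $S_1,\dots,S_m$, there is a subgaussian $Y\sim QE_d(A)$ such that $A_{r_i}$ is proportional to $S_i$ for every $i$.

An example for gQNE must also be the law of a difference of two independent copies. We obtain one that is infinitely divisible.

**Theorem 4.4.** There is a symmetric $X\in\mathbb R^d$ with a density such that $X-\widetilde X$ is quantile-elliptical and no two of the gQNE matrices $R^r(X-\widetilde X)$, $0<r<1$, are proportional.

## 5 Theoretical Results

In this section $d\ge3$ and $Y\sim QE_d(A)$. The results apply to gMAD with $Y=X-\mu$ and to gQNE with $Y=X-\widetilde X$.

### 5.1 A Sharp Bound on the Change of Shape

Lemma A.2 shows that $A$ is locally Lipschitz and has a nonzero right derivative $A_r'$ everywhere. Define
$$H_r=\tfrac12A_r^{-1/2}A_r'A_r^{-1/2},\qquad h(r)=\|H_r\|_2,\qquad D(r)=d-\frac{\operatorname{Tr}H_r}{h(r)} .$$
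The eigenvalues of $H_r$ are the principal growth rates of the depth ellipsoid. The defect $D(r)\in[0,d-1]$ is their total relative shortfall from the largest one. Define also
$$\omega(r)=1/h(r),\qquad V(r)=(\det A_r)^{1/(2d)},\qquad \eta(r)=\omega(r)/V(r).$$

These quantities have a statistical meaning. The number $\omega(r)$ is the minimum over $u$ of $q\,f(q)$, where $q$ is the $r$-th quantile of $|u^TY|$ and $f(q)=1/q'$ is the density there. It is a coordinate-free analogue of the efficiency criterion in Section 6 of Lu et al. (2016). The number $\eta(r)$ is the corresponding density in volume-normalized units.

**Theorem 5.1.** Let $d\ge3$, $Y\sim QE_d(A)$ and $0<r<s<s'<1$.

(i) We have
$$\omega(s)+\int_0^sD(x)\,dx\le s .$$
In particular, $\int_0^1D\le1$, which is (1.1).

(ii) The eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $A_r^{-1}A_s$ satisfy
$$\sum_{j=1}^d\log\frac{\lambda_1}{\lambda_j}\le\frac{2d}{d-1}\log\frac{\eta(r)}{\eta(s)} .$$

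(iii) We have $\eta(r)\le r/V(r)$ and $\eta(s)\ge\frac23(s'-s)/V(s')$.

(iv) For every $d\ge3$, the law in Theorem 2.1 attains equality in (i) and (ii) at all levels, and in (1.1).

**Remark 5.2.** By (i), any change of shape below level $s$ lowers the attainable efficiency at level $s$. Parts (ii) and (iii) together give a bound that involves no densities:
$$\sum_{j=1}^d\log\frac{\lambda_1}{\lambda_j}\le3\log\frac{3r\,V(s')}{2(s'-s)V(r)} .$$
At fixed levels, distorting half of the directions by a constant factor therefore requires the scale ratio $V(s')/V(r)$ to be exponential in $d$. This is consistent with Theorem 4.3, whose examples use widely separated scales.

### 5.2 Relation to the Covariance Matrix

**Theorem 5.3.** Let $d\ge3$, $Y\sim QE_d(A)$ and $r\in(0,1)$. Suppose that, for some $\kappa\ge1$,
$$\mathbb E(u^TY)^4\le\kappa^2(u^TA_ru)^2\qquad\text{for all }u. \tag{5.1}$$
Let $\Sigma=\operatorname{Cov}(Y)$. There is a scalar $c\ge1-r$ such that
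$$\big\|A_r^{-1/2}\Sigma A_r^{-1/2}-cI\big\|_*\le b(\kappa,r):=4\kappa(7+\log\kappa)+3\log\frac1{1-r}.$$

Outside the family this error can have order $d$. For example, take $r=1/2$ and independent coordinates, half Gaussian and half Laplace. The gMAD matrix is diagonal, and its ratio to the variance differs between the two halves.

## 6 Applications

### 6.1 Sparse Covariance Matrix Estimation

Let $\widetilde R$ be a symmetric estimate of $A_r$. Following Xue et al. (2012) and Section 7.1 of Lu et al. (2016), put
$$\widetilde\Sigma=\operatorname*{arg\,min}_{M\succeq\epsilon I}\ \tfrac12\|\widetilde R-M\|_F^2+\lambda\sum_{j\ne k}|M_{jk}| .$$

**Corollary 6.1.** Assume the conditions of Theorem 5.3. Suppose that $\Sigma$ has at most $m$ nonzero off-diagonal entries and that $\Sigma/c\succeq\epsilon I$. Whenever $\|\widetilde R-A_r\|_{\max}\le\lambda$,
$$\|\widetilde\Sigma-\Sigma/c\|_F\le2\lambda\sqrt{m+d}+\frac{b(\kappa,r)\|A_r\|_2}{1-r}.$$

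Assumption (A1) of Lu et al. (2016) bounds from below the densities of $Y_j$ and $Y_j\pm Y_k$ near their medians, and the densities of their absolute values near their $r$-th quantiles. Fix $r$ and the constants in (A1), let $\kappa$ and $\|A_r\|_2$ be bounded, and let $\log d=o(n)$. Their Theorem 5.5 and Lemma 4.1 give $\|\widetilde R-A_r\|_{\max}=O_P(\sqrt{\log d/n})$ for the projected gMAD estimator. With $\lambda$ of this order, the error in Corollary 6.1 is of order
$$\sqrt{(m+d)\log d/n}+1 .$$
This matches their rate when $n=O(d\log d)$. It recovers $\Sigma$ only up to the scalar $c$.

### 6.2 Entrywise Estimation and Principal Component Analysis

A bias of bounded nuclear norm can still sit in one entry or one eigenvector.

**Theorem 6.2.** For every $r\in(0,1)$ there are constants $c_0,C_0>0$ with the following property. For every $d\ge3$, some $Y\sim QE_d(A)$ with a density satisfies:

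(i) $\mathbb E\exp\{(u^TY)^2/C_0\}\le2$ for all unit $u$, and (A1) holds with constants depending only on $r$;

(ii) $A_r$ and $\Sigma$ are diagonal, with eigenvalues in $[c_0,C_0]$;

(iii) $e_1$ is the leading eigenvector of $A_r$ and the *last* eigenvector of $\Sigma$, and $e_2$ is the leading eigenvector of $\Sigma$, each with eigengap at least $c_0$;

(iv) $\|A_r-\gamma\Sigma\|_{\max}\ge c_0$ for every $\gamma\in\mathbb R$.

For these laws no rescaling of gMAD estimates $\Sigma$ consistently in the entrywise norm. A procedure that consistently finds the leading eigenvector of the gMAD matrix returns the direction of least variance. So the covariance statement in Theorem 5.5 and the consistency conclusion of Corollary 7.5 in Lu et al. (2016) do not extend to this family.

## 7 Discussion

Positive semidefiniteness and affine equivariance at all quantile levels do not identify a single scatter matrix. For $d\ge3$ and under (5.1), they identify one up to a relative error of dimension-free nuclear norm, and an error of constant order does occur. The constants in Theorem 5.1(i) and (ii) are optimal. We make no such claim for $b(\kappa,r)$.

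Our rigidity proof uses all directions and all levels. We do not know what remains true if quadratic quantiles are assumed only on coordinate planes, or only for $r\in[1/4,3/4]$. We also do not know whether $X$ must be elliptical when both $X$ and $X-\widetilde X$ are quantile-elliptical.

## A Supporting Lemmas

Let $G\sim N(0,1)$, $Z\sim N_d(0,I)$ and $U\sim\mathrm{Unif}(0,1)$ be independent of each other and of $Y$.

We use a cancellation rule. If two finite measures on $(0,\infty)$ have the same multiplicative convolution with the $\chi_k$ law, they are equal. This follows by taking Mellin transforms, since $\mathbb E\chi_k^{it}=2^{it/2}\Gamma(\frac{k+it}2)/\Gamma(\frac k2)$ never vanishes.

**Lemma A.1.** Let $A$ be a path and let $Y$ be symmetric. Then $Y\sim QE_d(A)$ if and only if
$$|G|\,Y\overset D=A_U^{1/2}Z. \tag{A.1}$$

*Proof.* All projections of both sides are symmetric. By the Cramér–Wold theorem, (A.1) is equivalent to
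$$|G|\,|u^TY|\overset D=|G|\,(u^TA_Uu)^{1/2}\qquad\text{for all }u\ne0 .$$
The right side has no atom at zero. By cancellation, the display is equivalent to $|u^TY|\overset D=(u^TA_Uu)^{1/2}$. The function $r\mapsto(u^TA_ru)^{1/2}$ is nondecreasing and left-continuous, so it is the quantile function of the latter variable. □

For a unit vector $v$, put
$$\rho_r(v)=(v^TA_r^{-1}v)^{-1/2},\qquad w_r(v)=\frac{\rho_r(v)^d}{V(r)^d},\qquad M_v(r)=\int_0^rw_x(v)\,dx .$$
Let $dv$ be the uniform probability measure on the sphere. The polar formula for the volume of an ellipsoid gives
$$\int w_r(v)\,dv=1,\qquad \int M_v(r)\,dv=r. \tag{A.2}$$
Primes below denote right derivatives.

**Lemma A.2.** Let $d\ge3$ and $Y\sim QE_d(A)$. Then:

(a) $A$ is locally Lipschitz, and $A'$ exists everywhere and is right-continuous;

(b) $r\mapsto\rho_r'(v)/w_r(v)$ is nondecreasing for every $v$;

(c) $h(r)\ge1/r$.

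*Proof.* In polar coordinates $tv$, the density of $A_U^{1/2}Z$ with respect to $dt\,dv$ is
$$\int_0^1w_r(v)\,\frac1{\rho_r(v)}\,f_d\Big(\frac t{\rho_r(v)}\Big)\,dr, \tag{A.3}$$
where $f_d$ is the $\chi_d$ density. Let $\mu_v$ be the image of $w_r(v)\,dr$ under $r\mapsto\rho_r(v)$. It is finite for almost every $v$, by (A.2). Formula (A.3) is the multiplicative convolution of $\mu_v$ with the $\chi_d$ law.

Condition on the direction in (A.1). For almost every $v$, (A.3) is also the multiplicative convolution of a finite measure with the law of $|G|$. Now $|G|\overset D=|Z_1|=|Z|\,\Xi$, where $\Xi$ is independent of $|Z|$ and has density proportional to $(1-x^2)^{(d-3)/2}$ on $(0,1)$. By cancellation, $\mu_v$ is a scale mixture of the law of $\Xi$. Since $d\ge3$, it has a nonincreasing density on $(0,\infty)$.

The distribution function of $\mu_v$ is therefore concave. Its quantile function $\Psi_v$ is convex and increasing, with $\Psi_v(0+)=0$. The map $\rho_\cdot(v)\circ M_v^{-1}$ is nondecreasing and left-continuous, and it carries Lebesgue measure to $\mu_v$. It thus equals $\Psi_v$, so
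$$\rho_r(v)=\Psi_v(M_v(r))\qquad\text{for almost every }v\text{ and all }r. \tag{A.4}$$

Choose finitely many such $v$ whose matrices $vv^T$ span the symmetric matrices. Since $w_r(v)$ is locally bounded in $r$, (A.4) shows that $A^{-1}$, and hence $A$, is locally Lipschitz. Then $w_r(v)$ is continuous in $r$, and
$$\rho_r'(v)=w_r(v)\,\Psi_v'(M_v(r)).$$
The function $\Psi_v'$ is nondecreasing and right-continuous. This proves (a). It proves (b) for almost every $v$, and continuity in $v$ extends (b) to all $v$.

Finally, $(\log\rho_r(v))'$ is the Rayleigh quotient of $H_r$ at $A_r^{-1/2}v$, so its maximum over $v$ is $h(r)$. Convexity gives $\Psi_v'(x)\ge\Psi_v(x)/x$. Hence $h(r)M_v(r)\ge w_r(v)$ for almost every $v$. Integrating over $v$ and using (A.2) gives (c). □

**Lemma A.3.** Under the assumptions of Lemma A.2, the function
$$J(r)=\log h(r)-\int_{1/2}^rh(x)\{D(x)-1\}\,dx$$
is nondecreasing.

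*Proof.* Fix $r$, and choose $v$ with $(\log\rho_r(v))'=h(r)$. We have $\rho'/w=(\log\rho)'\,V^d\rho^{1-d}$. For $s>r$, Lemma A.2(b) and the bound $(\log\rho_s(v))'\le h(s)$ give
$$\log\frac{h(s)}{h(r)}\ge(d-1)\log\frac{\rho_s(v)}{\rho_r(v)}-d\log\frac{V(s)}{V(r)}. \tag{A.5}$$
Also $d(\log V)'=\operatorname{Tr}H$. As $s\downarrow r$, the right side of (A.5) divided by $s-r$ therefore tends to
$$(d-1)h(r)-\operatorname{Tr}H_r=h(r)\{D(r)-1\}.$$
The function $h(D-1)$ is locally bounded and right-continuous. So the lower right Dini derivative of $J$ is nonnegative everywhere.

The first term on the right of (A.5) is nonnegative and $V$ is continuous. Hence we also have $\limsup_{r\uparrow s}J(r)\le J(s)$.

These two properties imply monotonicity. Put $J_\delta(x)=J(x)+\delta x$ with $\delta>0$, and suppose that $J_\delta(b)<J_\delta(a)$ for some $a<b$. By the second property, the set $\{x\in[a,b]:J_\delta(x)\ge J_\delta(a)\}$ contains its supremum, which is less than $b$. The first property gives larger points of the set, a contradiction. Now let $\delta\downarrow0$. □

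## B Proof of Main Results

### B.1 Proof of Theorem 2.1

We have $u^TY\overset D=a\cos\Theta+bW_1$, where $a^2=u_1^2+u_2^2$, $b^2=|u|^2-a^2$ and $a,b\ge0$. The cases $a=0$ and $b=0$ are immediate, so let $a,b>0$. With $z=x+ib$, the density of $u^TY$ at $x$ is
$$-\frac1\pi\operatorname{Im}\mathbb E\frac1{z-a\cos\Theta}=-\frac1\pi\operatorname{Im}\frac1{\sqrt{z^2-a^2}},$$
where the square root is asymptotic to $z$ at infinity.

Use the classical confocal coordinates $z=a\sin(\alpha+i\beta)$, with $|\alpha|<\pi/2$ and $\beta>0$. Then $\sqrt{z^2-a^2}=ia\cos(\alpha+i\beta)$, so the density equals $\pi^{-1}\partial\alpha/\partial x$. Thus $\mathbb P(|u^TY|\le x)=2\alpha/\pi$ for $x>0$.

Eliminating $\beta$ from $x=a\sin\alpha\cosh\beta$ and $b=a\cos\alpha\sinh\beta$ gives $x^2=a^2\sin^2\alpha+b^2\tan^2\alpha$. Take $\alpha=\pi r/2$. □

### B.2 Proofs of Proposition 3.2 and Theorem 3.3

*Proof of Proposition 3.2.* We drop the subscript $r$. Polarization shows that (i) implies (ii) and (iii). Taking $T$ with one row shows that (ii) implies (i).

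Assume (iii), and let $T$ have rows $u,\lambda u,v$. Since $N(\lambda u)=\lambda^2N(u)$ and $K(u,\lambda u)=\lambda N(u)$, the quadratic form of $R^r(TY)$ vanishes at $(\lambda,-1,0)$. The matrix is PSD, so this vector is in its kernel. Hence $K(\lambda u,v)=\lambda K(u,v)$.

The function $f(x)=N(v+xu)$ now satisfies
$$f(x+\lambda)-f(x-\lambda)=4\lambda K(u,v+xu).$$
Aczél (1985) proved that if $f(x)-f(y)=(x-y)g(x+y)$ for all real $x,y$ and some function $g$, then $f$ is a polynomial of degree at most two. This applies to $f$ and to $y\mapsto N(u+yv)$. The latter equals $y^2f(1/y)$ for $y\neq0$, so the quadratic coefficient of $f$ is $N(u)$.

Thus $N(v+u)+N(v-u)=2N(u)+2N(v)$. This parallelogram law makes $K$ additive in each argument. Being also homogeneous, $K$ is bilinear, which gives (i). □

*Proof of Theorem 3.3.* The polar density (A.3) equals $c_dF_v(t^2/2)$ for a constant $c_d>0$.

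Suppose that (A.1) holds. For almost every $v$, this function of $t$ agrees almost everywhere with a mixture of the half-normal densities $\sqrt{2/\pi}\,s^{-1}e^{-t^2/(2s^2)}$. A Laplace transform that is finite almost everywhere on $(0,\infty)$ is finite and continuous there. So the agreement holds everywhere, and $F_v$ is CM.

Conversely, suppose that $F_v(z)=\int e^{-zy}\nu_v(dy)$ for almost every $v$. The measures $\nu_v$ depend measurably on $v$, because their Laplace transforms do. Since $F_v(t^2/2)$ is integrable in $t$ for almost every $v$, we have $\nu_v\{0\}=0$. Let $Y=y^{-1/2}v$ under the measure
$$c_d\sqrt{\pi/2}\;y^{-1/2}\,\nu_v(dy)\,dv .$$
Then $|G|Y$ has polar density $c_dF_v(t^2/2)$. So this measure is a probability, and (A.1) holds. Since $F_v=F_{-v}$, the vector $Y$ is symmetric. Apply Lemma A.1. □

### B.3 Proofs of Theorem 4.1, Proposition 4.2 and Theorem 4.3

*Proof of Theorem 4.1.* Each $\varphi_v=v^T\Phi v$ is nonnegative and concave, so $\varphi_v(a)/a$ is nonincreasing. Hence $A$ is a path. Substituting first $dr=p(t)\,dt$ and then $t=y\sqrt z$ gives
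$$F_v(z)=z^{(d-1)/2}\int_0^\infty t^{-d}g(t^2)\,e^{-z\varphi_v(t^2)/t^2}\,dt=\int_0^\infty y^{-d}g(zy^2)\,e^{-\varphi_v(zy^2)/y^2}\,dy .$$
For each $y$, the last integrand is CM in $z$. It is at most $(\sup g)\,y^{-d}e^{-\varphi_v(0)/y^2}$, which is integrable. Apply Theorem 3.3. □

*Proof of Proposition 4.2.* Lemma A.1 gives $|G|W\overset D=TZ$, where $T$ has density $p_0$ and is independent of $Z$. Reweight both laws by $e^{-x^TBx/2}$. For bounded measurable $f$, integration over $G$ gives
$$\mathbb E\big[f(|G|W)e^{-G^2W^TBW/2}\big]=\mathbb E\Big[\frac1{\sqrt{1+W^TBW}}\,f\Big(\frac{|G|W}{\sqrt{1+W^TBW}}\Big)\Big].$$
This is a fixed multiple of $\mathbb Ef(|G|Y)$. On the other side, integration over $Z$ gives
$$\int_0^\infty p_0(t)\det(I+t^2B)^{-1/2}\,\mathbb Ef\big(t(I+t^2B)^{-1/2}Z\big)\,dt .$$
Normalizing yields (A.1) for the stated path. □

*Proof of Theorem 4.3.* Choose positive multiples $P_i$ of $S_i^{-1}$ with $0=P_0\prec P_1\prec\dots\prec P_m$. For a large number $N$, put
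$$\tau_i=N^{2i}\quad(1\le i\le m),\qquad\psi_1=1,\qquad\psi_j(a)=\frac a{a+N^{4j-2}}\quad(2\le j\le m).$$
As $N\to\infty$, the matrix $[\psi_j(\tau_i^2)]$ tends to the invertible matrix $[1\{j\le i\}]$. So for large $N$ the equations $\sum_j\psi_j(\tau_i^2)B_j=P_i$ have solutions $B_j\to P_j-P_{j-1}\succ0$. The function $\Phi=\sum_j\psi_jB_j$ satisfies the condition of Theorem 4.1, and $\Phi(\tau_i^2)=P_i$. Its eigenvalues lie between positive constants independent of $N$.

For $0\le j\le m$, let $p_j$ be the probability density on $(0,\infty)$ proportional to
$$\exp(-t^2/N^{4j+2})\det\Phi(t^2)^{-1/2}.$$
It is within constant factors of a half-normal density with scale of order $N^{2j+1}$. Put $\tau_0=0$ and $\tau_{m+1}=\infty$. The matrix $[\int_{\tau_i}^{\tau_{i+1}}p_j]_{0\le i,j\le m}$ then tends to the identity.

Put $r_0=0$ and $r_{m+1}=1$. For large $N$, some positive combination $p$ of the $p_j$ gives mass exactly $r_{i+1}-r_i$ to each interval $(\tau_i,\tau_{i+1})$. Theorem 4.1 applies to $p$ and gives $A_{r_i}=\tau_i^2P_i^{-1}$. The law is subgaussian, because $p$ has Gaussian tails and $A_r\preceq Ct_r^2I$. □

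### B.4 Proof of Theorem 4.4

Apply Theorem 4.1 with $g(a)$ proportional to $(1+a)^{-1}$ and
$$\Phi(a)=\operatorname{diag}(\varphi(a),1,\dots,1),\qquad\varphi(a)=1+\frac{\varepsilon a}{4+a}.$$
Since $\varphi$ is strictly increasing, no two of the $A_r$ are proportional. We show that the resulting law is infinitely divisible for small $\varepsilon>0$. Constants may depend on $d$ and on the order of differentiation.

*Step 1: the characteristic function.* Put $x=|u|$, $y=u_1^2/|u|^2$ and $m(t)=\{1-y+y/\varphi(t^2)\}^{1/2}$. Extend $p$ evenly. The characteristic function is
$$\psi(u)=\frac12\int_{\mathbb R}e^{ixt\,m(t)}p(t)\,dt,\qquad p(t)=\frac{c_\varepsilon}{(1+t^2)\,\varphi(t^2)^{1/2}} .$$
Let $\Omega=\{|t-2i|<1/2\}$. On the closed upper half-plane outside $\Omega$, both $\varphi(t^2)$ and $m(t)$ are analytic and equal to $1+O(\varepsilon)$. Also $t\,m(t)=m(\infty)t+O(1/|t|)$ with $m(\infty)>0$, so the integrand is $O(|t|^{-2})$ at infinity there. Closing the contour picks up the pole at $i$ and the disc $\Omega$:
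$$\psi(u)=e^{-x\,m(i)}\{k_\varepsilon+\mathcal I(x,y)\},\qquad \mathcal I(x,y)=\frac12\oint_{\partial\Omega}e^{x\{it\,m(t)+m(i)\}}p(t)\,dt .$$
Here $k_\varepsilon$ is a constant, and $k_\varepsilon+\mathcal I(0,y)=1$.

On $\partial\Omega$, the real part of $it\,m(t)+m(i)$ is at most $-1/4$ for small $\varepsilon$. At $\varepsilon=0$ the integrand is analytic in $\Omega$, so $\mathcal I=0$. Differentiating in $\varepsilon$ shows that $\mathcal I$ and each of its derivatives in $(x,y)$ are $O(\varepsilon e^{-x/8})$. Therefore $-\log\psi(u)=|u|+\sigma(u)$, where
$$\sigma(u)=x\{m(i)-1\}-\log\{1+\mathcal I(x,y)-\mathcal I(0,y)\}.$$
Every derivative $(x\partial_x)^k\partial_y^l$ of this expression is $O(\varepsilon x)$. So $\sigma$ is real and even, and $|\partial^\alpha\sigma(u)|\le C\varepsilon|u|^{1-|\alpha|}$ for $u\ne0$.

*Step 2: the Lévy measure.* We use the standard dyadic kernel estimate. Write $\sigma=\sum_{j\in\mathbb Z}\sigma_j$ by a smooth radial dyadic partition of unity, with $\sigma_j$ supported in $\{2^{j-1}\le|u|\le2^{j+1}\}$. Let $\nu_j$ be the inverse Fourier transform of $-\sigma_j$. Then $\int\nu_j=0$, and integration by parts gives
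$$|\nu_j(z)|\le C\varepsilon\,2^{j(d+1)}(1+2^j|z|)^{-d-2}.$$
Hence $\sigma_j(u)=\int(1-\cos u^Tz)\,\nu_j(z)\,dz$ and $\sum_j|\nu_j(z)|\le C\varepsilon|z|^{-d-1}$.

Also $|u|=c\int(1-\cos u^Tz)|z|^{-d-1}dz$ for some $c>0$. By dominated convergence,
$$-\log\psi(u)=\int(1-\cos u^Tz)\Big\{c|z|^{-d-1}+\sum_j\nu_j(z)\Big\}dz .$$
For small $\varepsilon$, the expression in braces lies between positive multiples of $|z|^{-d-1}$. It is thus a Lévy density, and $\psi^{1/2}$ is an integrable characteristic function. Let $X$ have this characteristic function. □

### B.5 Proof of Theorem 5.1

(i) By Lemma A.3, $\omega=e^{-J}\exp\{\int_{1/2}^{\,\cdot}h(1-D)\}$ is the product of a nonincreasing function and a positive, locally Lipschitz one. The product rule gives $d\omega\le\omega h(1-D)\,dx=(1-D)\,dx$ as measures. Thus
$$\omega(s)+\int_r^sD\le\omega(r)+s-r. \tag{B.1}$$
Lemma A.2(c) gives $\omega(r)\le r$. Let $r\downarrow0$.

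(ii) Put $L=\exp\int_r^sh$ and $\Delta=\int_r^shD$. Since $0\preceq A'\preceq2hA$, we have $1\le\lambda_j\le L^2$. Integrating $d(\log V)'=\operatorname{Tr}H=h(d-D)$ gives
$$\sum_j\log\frac{L^2}{\lambda_j}=2\Delta,\qquad\log L=\log\frac{V(s)}{V(r)}+\frac\Delta d. \tag{B.2}$$
The inequality $J(s)\ge J(r)$ reads
$$\Delta\le\log L+\log\frac{\omega(r)}{\omega(s)}. \tag{B.3}$$
Hence $(1-1/d)\Delta\le\log\{\eta(r)/\eta(s)\}$. Since $\sum_j\log(\lambda_1/\lambda_j)\le2\Delta$, this proves (ii). It also shows that $\eta$ is nonincreasing.

(iii) The first bound is $\omega(r)\le r$. For the second, note that $V'=(1-D/d)/\eta$. Monotonicity of $\eta$ and (B.1) on $[s,s']$ give
$$V(s')-V(s)\ge\frac1{\eta(s)}\int_s^{s'}\Big(1-\frac Dd\Big)\ge\frac{(1-1/d)(s'-s)}{\eta(s)}-\frac{V(s)}d .$$
So $V(s')\ge\frac23(s'-s)/\eta(s)$.

(iv) For the path in Theorem 2.1, the eigenvalues of $H_r$ are $h(r)=\pi/\sin(\pi r)$, with multiplicity $d-2$, and $h(r)\cos^2(\pi r/2)$, with multiplicity two. Hence
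$$\omega(r)=\frac{\sin\pi r}\pi,\qquad D(r)=1-\cos\pi r,\qquad\eta(r)=\frac2\pi\Big(\cos\frac{\pi r}2\Big)^{2-2/d}.$$
This gives equality in (i) and in (1.1). Both sides of (ii) equal $4\log\{\cos(\pi r/2)/\cos(\pi s/2)\}$. □

### B.6 Proof of Theorem 5.3

Replacing $Y$ by $A_r^{-1/2}Y$, we may assume $A_r=I$. We have $\Sigma=\int_0^1A_s\,ds$, and we approximate each $A_s$ by a scalar matrix $c_sI$.

Condition (5.1) gives $(1-s)(u^TA_su)^2\le\kappa^2|u|^4$, so $\|A_s\|_2\le\kappa(1-s)^{-1/2}$. Theorem 5.1(iii) with $s'=(1+s)/2$ then gives
$$\log\frac1{\eta(s)}\le\ell(s):=\log\{4\sqrt\kappa\,(1-s)^{-5/4}\}\qquad(0<s<1).$$

*Levels $s\ge r$.* Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A_s$, and take $c_s=\lambda_1\ge1$. Theorem 5.1(ii) and $\eta(r)\le1$ give
$$\|A_s-c_sI\|_*\le\lambda_1\sum_j\log\frac{\lambda_1}{\lambda_j}\le\frac{3\kappa\,\ell(s)}{\sqrt{1-s}} .$$
The integral of the right side over $(0,1)$ is $3\kappa\{5+\log(16\kappa)\}$.

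*Levels $s<r$.* Put $L=\exp\int_s^rh>1$ and $c_s=L^{-2}$. The eigenvalues of $A_s$ have the form $L^{-2}e^{\delta_j}$ with $0\le\delta_j\le2\log L$. Apply (B.2) and (B.3) on $[s,r]$. Since $\omega(s)\le1$ and $\omega(r)=\eta(r)$, they give
$$\sum_j\delta_j\le2\log L+2\ell(r).$$
Convexity of the exponential on $[0,2\log L]$, together with $1-L^{-2}\le2\log L$, yields
$$\|A_s-c_sI\|_*=L^{-2}\sum_j(e^{\delta_j}-1)\le\frac{1-L^{-2}}{2\log L}\sum_j\delta_j\le1+2\ell(r).$$

With $c=\int_0^1c_s\,ds\ge1-r$, we conclude that
$$\|\Sigma-cI\|_*\le3\kappa\{5+\log(16\kappa)\}+1+\log(16\kappa)+\tfrac52\log\tfrac1{1-r}\le b(\kappa,r).\qquad\square$$

## C Proofs of the Results in Section 6

### C.1 Proof of Corollary 6.1

Put $M^*=\Sigma/c$ and $E=\widetilde\Sigma-M^*$. Since $M^*$ is feasible, the first-order optimality condition gives
$$\|E\|_F^2\le\langle\widetilde R-A_r,E\rangle+\langle A_r-M^*,E\rangle+\lambda\sum_{j\ne k}\big(|M^*_{jk}|-|\widetilde\Sigma_{jk}|\big).$$
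Consider the first and third terms together. An off-diagonal entry with $M^*_{jk}=0$ contributes at most zero. Each of the at most $m+d$ other entries contributes at most $2\lambda|E_{jk}|$. The Cauchy–Schwarz inequality gives
$$\|E\|_F\le2\lambda\sqrt{m+d}+\|A_r-M^*\|_F .$$
By Theorem 5.3, the last term is at most $\|A_r\|_2\,b(\kappa,r)/c$, and $c\ge1-r$. □

### C.2 Proof of Theorem 6.2

Let $p_N$ be the probability density on $(0,\infty)$ proportional to $e^{-t^2/N}(1+t^2)^{-1/2}$. Let $T$ have density
$$p=\tfrac{1+r}2\,p_1+\tfrac{1-r}2\,p_N .$$
As $N\to\infty$, the $r$-th quantile $t_r$ of $T$ stays bounded. The mass of $p_N$ escapes to infinity, so $\mathbb ET^2\to\infty$. Fix $N$, depending only on $r$, with $\mathbb ET^2>1+t_r^2$.

The function $p(t)\sqrt{1+t^2}$ is proportional to a mixture of two half-normal densities. Apply Proposition 4.2 to the corresponding mixture of two spherical Gaussians, with $B=e_1e_1^T$. The resulting vector has a density, since the map in that proposition is a diffeomorphism onto $\{|y_1|<1\}$. Its matrices are
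$$A_r=\operatorname{diag}(a_1,a,\dots,a),\qquad\Sigma=\operatorname{diag}(\sigma_1,\sigma,\dots,\sigma),$$
where $a=t_r^2$, $a_1=t_r^2/(1+t_r^2)$, $\sigma=\mathbb ET^2$ and $\sigma_1=\mathbb E\{T^2/(1+T^2)\}<1$. None of these numbers depends on $d$, and $\sigma_1/\sigma<a_1/a$.

Choose $\beta_1,\beta_2>0$ with
$$\beta_1\sigma_1/\sigma<1<\beta_2<\beta_1a_1/a,$$
and multiply the first two coordinates by $\sqrt{\beta_1}$ and $\sqrt{\beta_2}$. Claims (ii) and (iii) follow. The leading $3\times3$ blocks of $A_r$ and $\Sigma$ are not proportional and do not depend on $d$, which gives (iv).

For (i), we have $|u^TY|\overset D=q_u(T)$, where
$$q_u(t)=t\Big(\frac{\beta_1u_1^2}{1+t^2}+\beta_2u_2^2+\sum_{j\ge3}u_j^2\Big)^{1/2}\le C|u|\,t .$$
This gives the subgaussian bound. For $1\le|u|\le\sqrt2$ and $0\le t\le t_r+1$, both $q_u'(t)$ and $p(t)$ lie between positive constants depending only on $r$. The density of $|u^TY|$ at $q_u(t)$ is $p(t)/q_u'(t)$. It is therefore bounded below on $[0,q_u(t_r)+c_1]$, where $q_u(t_r)\ge c_1$ and $c_1>0$ depends only on $r$. Since $u^TY$ is symmetric, (A1) follows. □
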